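# Composing Demographic Coherence: A Sharp Threshold at Half of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic coherence, introduced by Bun, Carmosino, Jain, Kaptchuk and Sivakumar, requires that no predictor built from a data release treat the people in the data differently from a random holdout. It is a guarantee about one release. Curators publish many, and the definition does not say what those releases guarantee together.

We show that the answer depends sharply on how much data each release sees. Suppose that each is computed from its own random $\theta$-fraction of the curator's records. For every $\theta>1/2$, two adaptively chosen releases, each about as coherent as publishing nothing, can publish most of the records in the clear. For every $\theta<1/2$, adaptively chosen $\alpha_t$-coherent releases are jointly $\theta\sum_t\alpha_t$-coherent up to sampling error, with high probability and in all protected groups at once. The coefficient $\theta$ is optimal. We also prove a converse to the theorem that bounded max-information implies coherence: a coherent algorithm run on a random half of the data has bounded max-information. This determines, up to constant factors, how many non-adaptive releases can be combined at every sampling rate.

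## 1 Introduction

Privacy definitions modeled on attacks are attractive because their parameters measure a recognizable harm. Demographic coherence [BCJKS25] is a recent example. A dataset is split at random, one half is given to the curator, and every predictor derived from the curator's report must behave similarly on the two halves. Differentially private algorithms pass this test. So do some algorithms that add no noise at all.

Consider an agency that has checked its methods against this standard. It publishes a table from a survey, later a model, and later a synthetic file designed in response to comments on the first two. An employer who builds a screening tool can use all three. Had the methods been differentially private, the agency could add their parameters. If it knows only that they are coherent, it has no such rule. It could give each method a disjoint part of the survey, but then $T$ releases need $T$ times as much data.

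**Does coherence compose?** Precedent suggests that it does not, since related definitions fail to compose [NSSSU18, CN20]. We confirm this. We then ask whether the agency can recover a composition theorem without inspecting or changing its methods.

**A holdout for each release.** It can, by hiding a fresh random part of the data from each method. The amount to hide is dictated by the definition. Coherence certifies a method against a holdout as large as its input. Slightly more than that is enough for composition, and any smaller proportion is not.

### 1.1 Our Contributions

– **Above one half, coherence does not compose.** Two adaptive releases can expose most of the data. Non-adaptive releases can also do so, and $O(1/(2\theta-1))$ of them suffice (Section 6).

– **Below one half, coherence parameters add.** We prove an adaptive, high-probability composition theorem whose only privacy hypothesis is coherence. It covers arbitrary collections of groups and has the optimal leading coefficient (Section 7).

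– **Coherence implies bounded max-information.** The main sufficient condition of [BCJKS25] becomes necessary once the data is halved. As a consequence, the number of non-adaptive $\alpha$-coherent releases that can safely be combined is
$$\Theta\!\left(\frac{1}{\theta\alpha+(2\theta-1)_+}\right)$$
(Section 8).

– **The lens matters.** Our composition theorem assumes coherence against predictors that see whole records. We show that it is false without this assumption (Section 9).

## 2 Overview of Model

The agency holds a dataset $W$ of $w$ records. Each of its methods takes $m\le w$ records. In round $t$ it chooses a method $\mathcal A_t$, possibly in light of earlier reports. It then draws a fresh uniformly random $m$-subset $Z_t\subseteq W$ and publishes $\mathcal A_t(Z_t)$. The subsets stay secret. We call $\theta=m/w$ the *sampling rate*, so ordinary composition is the case $\theta=1$.

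The whole procedure is itself a curator, and we judge it by the usual experiment. Thus $W$ is a random half of a dataset $X$, and a learner who has seen all the reports tries to predict differently on $W$ and on $X\setminus W$.

## 3 Overview of Technical Results

**Releases that see more than half do not compose.**

**Theorem 1** (Informal Version of Theorems 4 and 5). *Fix $\theta>1/2$. There are $\tilde O(m^{-1/2})$-coherent curators such that two adaptive releases give Wasserstein distance $2\theta$. There are others for which $O(1/(2\theta-1))$ non-adaptive releases give distance $1.96$. The largest possible distance is $2$.*

Suppose that the first release leaks a few records. The second curator can estimate its sampling rate by counting how many of them it received. The coherence experiment only tests rate one half, so the curator may publish everything when it detects a higher rate.

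**Releases that see less than half compose.**

**Theorem 2** (Informal Version of Theorem 6). *Fix $\theta<1/2$. Adaptive releases with coherence parameters $\alpha_1,\dots,\alpha_T$ jointly have parameter $\theta\sum_t\alpha_t$, up to sampling error.*

Wasserstein distances do not add across releases, so we track a different quantity. For each record, we ask by what fraction the likelihood of the report would fall if that record were removed. The sum of these fractions is the *exposure* of the report. Exposure is subadditive on every transcript, because likelihoods multiply.

At rate one half, Bayes' rule identifies exposure with the expected score of a particular learner in the coherence experiment. Convexity extends the resulting bound to smaller rates. This is the source of the threshold.

The remaining step turns exposure back into a high-probability guarantee. Exposure controls deletions only, so we cannot exchange a record for one in the holdout. We instead compare executions on datasets of sizes $w,w-1,w-2,\dots$. If a learner succeeds with noticeable probability, a smoothed measure of its success must grow geometrically as records are deleted. That measure is bounded, which gives a contradiction.

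**Coherence implies bounded max-information.**

**Theorem 3** (Informal Version of Theorem 7). *In the coherence experiment, an $\alpha$-coherent curator run at rate $\theta$ has approximate max-information $O\big((\theta\alpha+(2\theta-1)_+)\,w\big)$.*

Here exposure bounds the growth of the likelihood ratio as $X$ is reduced to $W$ one record at a time.

## 4 Related Work

**Definitions based on attacks.** Bun et al. [BCJKS25] derive coherence from bounded max-information and from differential privacy, and prove it directly for one exact count. They do not treat composition or a converse to the max-information theorem. Membership inference privacy [IYAZ22] uses the same random-half experiment but bounds the probability of guessing an individual's membership.

**Failures of composition.** Nissim et al. [NSSSU18] show that robust, or post hoc, generalization [CLNRW16] fails under composition of logarithmically many algorithms, and of two algorithms in a computational version. Cohen and Nissim [CN20] show that security against singling out does not compose. Both use the data as a source of randomness that hides information until releases are combined, and Theorem 5 follows this idea. Theorem 4 is in the spirit of Rogers et al. [RRST16], where a short first output lets a second algorithm reveal everything. Our examples show that the failure survives subsampling down to the rate at which it provably stops.

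**Stability conditions that compose.** Total variation stability [BNSSSU16], average leave-one-out KL stability [FS18] and universal conditional mutual information [SZ20] compose adaptively. Ligett and Shenfeld [LS19] give a composition theorem that asks for stability under the posteriors created by earlier answers. Blanc [Bla23] shows that subsampling controls adaptive bias when each output is short. These hypotheses do not follow from coherence, which in particular allows long outputs. Exposure is a pointwise version of leave-one-out total variation stability. The contribution here is to extract it from coherence at the optimal sampling rate, and to keep the failure probability small.

**Tail bounds.** Our soft selection of a violated test comes from the monitor argument of [BNSSSU16]. Our recursion is related to those used for auditing differential privacy in one run [SNJ23, MMC24]. Those arguments start from a guarantee for every neighboring pair of datasets. We have only a one-sided bound on a sum over records.

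## 5 Formal Definitions

**Notation.** A dataset is a finite sequence of values from a universe $\mathcal X$. Its subsets are sets of positions, so values may repeat. For a group $C\subseteq\mathcal X$, the set $V\cap C$ consists of the records of $V$ whose values lie in $C$. We write $V-x$ for $V\setminus\{x\}$ and $a_+$ for $\max(a,0)$.

Curators have countable report spaces. As in the differential privacy theorems of [BCJKS25], they are order-invariant. A *learner* maps a report to a predictor $h:\mathcal X\to[-1,1]$. If $F_1,F_2$ are the empirical distribution functions of $h$ on two sets of records, its *distance* on those sets is the Wasserstein distance
$$\int_{-1}^1|F_1-F_2|\le 2\sup|F_1-F_2|.$$
Any fixed convention may be used when one set is empty.

**Definition 1** (Coherence enforcement [BCJKS25]). A curator $\mathcal A$ on $m$ records *enforces $(\alpha,\beta)$-coherence* for a collection $\mathcal C$ with size constraint $\gamma$ if the following holds for every learner and every dataset $V$ of size $2m$. Let $Z$ be a uniform half of $V$, and let $h$ be the learner's output on $\mathcal A(Z)$. With probability at least $1-\beta$, every $C\in\mathcal C$ with $|V\cap C|\ge\gamma$ has distance at most $\alpha$ between $Z\cap C$ and $(V\setminus Z)\cap C$.

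We take $0<\alpha\le2$ throughout. When no collection is named, the only group is the whole population. Definition 1 uses the *full lens*: predictors see entire records. It implies coherence for every other lens.

**Definition 2** (Composition). On a dataset $W$ with $|W|\ge m$, draw independent uniform $m$-subsets $Z_1,\dots,Z_T$ and output $R=(R_1,\dots,R_T)$, where $R_t=\mathcal A_t(Z_t;R_{<t})$. Let $P_W$ be the law of $R$. The *composition at rate $\theta=m/w$* is this curator on inputs of size $w$. It is *non-adaptive* if each $\mathcal A_t$ ignores $R_{<t}$. A hypothesis on $\mathcal A_t$ is required for every fixed value of $R_{<t}$.

**Definition 3** (Exposure). For $|W|>m$ and $P_W(r)>0$, let
$$D_C(W,r)=\sum_{x\in W\cap C}\left(1-\frac{P_{W-x}(r)}{P_W(r)}\right)_+ .$$

We use the following standard bounds [Hoe63]. If $Y$ counts the marked items in a uniform $q$-subset and has mean $\mu$, then each of $\Pr[Y\ge\mu+\epsilon q]$ and $\Pr[Y\le\mu-\epsilon q]$ is at most $e^{-2\epsilon^2q}$. Also, $\Pr[|Y-\mu|>s\mu]\le2e^{-s^2\mu/3}$ for $s\le1$.

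A uniform half of $2m$ records can be obtained by tossing independent fair coins and conditioning on an event of probability at least $1/(2m+1)$.

Finally, suppose that two sets of sizes $c_1,c_2>0$ contain $a_1,a_2$ marked records. Then
$$\left|(a_1-a_2)-\frac{c_1+c_2}{2}\Big(\frac{a_1}{c_1}-\frac{a_2}{c_2}\Big)\right|=\frac{|c_1-c_2|}{2}\Big(\frac{a_1}{c_1}+\frac{a_2}{c_2}\Big)\le|c_1-c_2|.\tag{1}$$

We write $\alpha_0(m,\beta)=4\sqrt{\ln(8m/\beta)/m}$. The case $q=0$ of the next lemma shows that this bounds the sampling error of a curator that publishes nothing.

**Lemma 1.** *The curator that publishes $q\le m/2$ uniformly random records of its input enforces $(2q/m+\alpha_0(m,\beta),\ \beta)$-coherence.*

*Proof.* Condition on the published positions $B$ and on the predictor. Each of $Z\setminus B$ and $V\setminus Z$ is then a uniform subset of $V\setminus B$ of size at least $m/2$. Put $\epsilon=\alpha_0(m,\beta)/4$. By a union bound over at most $2m$ thresholds, both distribution functions are uniformly within $\epsilon$ of that of $V\setminus B$, except with probability $8me^{-\epsilon^2m}=\beta$. Restoring $B$ changes the first function by at most $q/m$. The distance is therefore at most $2(q/m+2\epsilon)$. ∎

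## 6 Releases that See More than Half of the Data Do Not Compose

### 6.1 Two Adaptive Releases

**Theorem 4.** *Let $\theta>1/2$, $\beta\in(0,1)$ and $\epsilon=(2\theta-1)/4$. Suppose that*
$$q=\left\lceil\frac{\ln((2m+1)/\beta)}{2\epsilon^2}\right\rceil\le\frac m2 .$$
*There are two curators, each enforcing $(2q/m+\alpha_0(m,\beta),\ 2\beta)$-coherence, with the following property. On any dataset of distinct records, their adaptive composition at rate $\theta$ publishes $Z_2$ with probability at least $1-\beta$. A learner then achieves distance $2\theta$.*

*Proof.* The first curator is that of Lemma 1. Let $B$ be the set of values it publishes. The second curator publishes its whole input if $|B|=q$ and at least $(1/2+\epsilon)q$ values of $B$ occur exactly once in that input. Otherwise it outputs $\bot$.

Fix $B$ and any dataset $V$ of size $2m$. Under independent fair coins, a value with $c$ copies is selected exactly once with probability $c2^{-c}\le1/2$, independently across values. On a uniform half of $V$, the second curator therefore publishes with probability at most $(2m+1)e^{-2\epsilon^2q}\le\beta$. Lemma 1 with no published records now gives its coherence.

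In the composition, $B$ is a $q$-subset of $W$, and $|Z_2\cap B|$ is hypergeometric with mean $(1/2+2\epsilon)q$. The second curator publishes except with probability $e^{-2\epsilon^2q}\le\beta$. The predictor equal to $1$ on $Z_2$ and $-1$ elsewhere has distance $2\theta$. ∎

### 6.2 Non-Adaptive Releases

The failure does not depend on adaptivity or on shared randomness.

**Theorem 5.** *Let $\Delta=2m-w\ge400$ and $\mathcal X=\{1,\dots,2w\}$. There is a curator $\mathcal A$ on $m$ records with two properties.*

1. *For every $\mathcal C$ and $\gamma$, if publishing nothing enforces $(\alpha,\beta)$-coherence, then $\mathcal A$ enforces $(\alpha+1/m,\ \beta+(2m+1)^2e^{-\Delta/14})$-coherence.*
2. *If $T\ge600/(2\theta-1)$ independent copies are composed at rate $\theta$, then on the dataset $X=\mathcal X$ a learner achieves distance at least $1.96$ with probability at least $1-2^{-w}$. If $\theta=1$, two copies give distance $2$ with probability at least $1-2^{1-m}$.*

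*Proof.* Let $\ell=w+\lfloor\Delta/2\rfloor\le2m-\Delta/2$. The curator draws a uniformly random function $f$ from $m$-subsets of $\mathcal X$ to $\{0,1\}^\ell$ and outputs $(f,y)$. If its input $Z$ has no repeated value, then $y=f(Z)$. Otherwise $y$ is a fresh uniform string.

*Part 1.* Fix $V$ of size $2m$ and fix the learner's coins. Round predictions to multiples of $1/m$, which changes every distance by at most $1/m$. For a given $f$, the rounded learner is a table $y\mapsto h_y$. Restricted to $V$, there are at most $(2m+1)^{2m2^\ell}$ tables.

For a fixed table, let $S(f)$ be the probability, given $f$, that some eligible group has distance above $\alpha$. Averaged over $f$, the string $y$ is independent of the split. Hence $\mathbb ES\le\beta$, and it suffices to bound the expected maximum of $S-\mathbb ES$ over all tables.

For a set $z$ of $m$ distinct values, let $\mu_z$ be the probability that the values of $Z$ form $z$. Then $S$ is a constant plus independent terms, one for each $z$, lying in $[0,\mu_z]$. Let $n_v\ge1$ be the multiplicities of the values in $V$, and put $j=\sum_v(n_v-1)$. The inequalities $c\le2^{c-1}$ and $(1+c)2^{-c}\le(3/4)^{c-1}$ give
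$$\mu_z\le(2m+1)2^{j-2m},\qquad \sum_z\mu_z\le(2m+1)(3/4)^j .$$

If $j>\Delta/4$, every deviation is at most $\sum_z\mu_z\le(2m+1)e^{-\Delta/14}$. If $j\le\Delta/4$, Hoeffding's lemma and the maximal inequality for subgaussian variables bound the expected maximum by
$$\sqrt{m\ln(2m+1)\,2^\ell\sum_z\mu_z^2}\le(2m+1)^2\,2^{-\Delta/8}.$$
Both cases give Part 1.

*Part 2.* The learner finds a $w$-set $W'\subseteq X$ that contains, for every $t$, a preimage of $y_t$ under $f_t$. Such a set exists, since $W$ is one. It predicts $1$ on $W'$ and $-1$ elsewhere.

Condition on $W$, and fix a candidate with $|W\setminus W'|\ge w/100$. It contains $Z_t$ with probability at most $(1-\theta)^{w/100}\le2^{-w/100}$. It contains a different preimage with probability at most $2^{w-\ell}$. Since $400\le\Delta\le w$, the sum of these bounds is at most $2^{-\Delta/200}$.

The rounds are independent and $\Delta=(2\theta-1)w$. So the probability that any such candidate survives is at most $4^w2^{-T\Delta/200}\le2^{-w}$. Every other candidate gives distance at least $2(1-2/100)=1.96$.

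If $\theta=1$, each $W'\ne W$ survives two rounds with probability $2^{-2\ell}\le2^{1-3m}$. There are at most $4^m$ candidates. ∎

## 7 Releases that See Less than Half of the Data Compose

The main result of this paper is the following.

**Theorem 6.** *There is an absolute constant $K$ for which the following holds. Suppose that each $\mathcal A_t$ enforces $(\alpha_t,\beta_t)$-coherence for a finite collection $\mathcal C$ with size constraint $\gamma$. Let $\sigma,\beta'\in(0,1)$ and $L=\ln\frac{2T|\mathcal C|}{\sigma\beta'}$. If*
$$w\ge2m+\frac{KL}{\sigma}\qquad\text{and}\qquad\Gamma\ge\frac1\theta\max\Big\{2\gamma,\frac{KL}{\sigma^2}\Big\},$$
*then the adaptive composition at rate $\theta=m/w$ enforces*
$$\Big(\theta\sum_t(\alpha_t+\sigma)+\sigma,\ \ \frac K{\sigma^2}\sum_t\beta_t+\beta'\Big)\text{-coherence}$$
*for $\mathcal C$ with size constraint $\Gamma$.*

Fix a dataset $X$ of size $2w$. Write $c_C=|X\cap C|$ and $\mathcal C^*=\{C\in\mathcal C:c_C\ge\Gamma\}$. We may assume that $\mathcal C^*$ is nonempty. Let $\mathbb E_v$ denote expectation when $W$ is a uniform $v$-subset of $X$ and $R\sim P_W$. The coherence experiment for the composition is the case $v=w$.

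### 7.1 Coherent Releases Have Bounded Exposure

**Lemma 2.** *Let the curators be as in Theorem 6. Let $\Gamma\ge2\gamma/\theta$, $s\in(0,1/2]$ and $d=\frac\theta4\sum_t(\alpha_t+6s)$. For every $2m\le v\le2w$,*
$$\mathbb E_v\max_{C\in\mathcal C^*}\Big(\frac{D_C(W,R)}{c_C}-d\Big)_+\le\eta,\tag{2}$$
*where $\eta=\sum_t\beta_t+4T|\mathcal C|e^{-s^2\theta\Gamma/6}$.*

The proof uses two claims. The first reduces the problem to one release.

**Claim 1.** *Let $D^t_C$ be the exposure of the single curator $\mathcal A_t(\cdot\,;r_{<t})$. Then $D_C(W,r)\le\sum_tD^t_C(W,r_t)$.*

*Proof.* The ratio $P_{W-x}(r)/P_W(r)$ is the product of the corresponding ratios $\lambda_t\ge0$ for the individual rounds. We have $1-\prod_t\lambda_t\le1-\prod_t\min(1,\lambda_t)\le\sum_t(1-\lambda_t)_+$. Take positive parts and sum over $x$. ∎

The second claim finds a coherence experiment inside a single release.

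**Claim 2.** *Consider one curator $\mathcal A$ and a fixed $W$ with $|W|\ge2m$. Let $V$ be a uniform $2m$-subset of $W$, let $Z$ be a uniform half of $V$, and let $R=\mathcal A(Z)$. Define*
$$H=\{x\in V:P_V(R)>P_{V-x}(R)\},\qquad G_C=|H\cap C\cap Z|-|(H\cap C)\setminus Z| .$$
*Then $D_C(W,R)\le\mathbb E[G_C\mid R]$. Moreover, for each $V$ there is a learner whose predictor is $1$ on $H$ and $-1$ on $V\setminus H$.*

*Proof.* By Bayes' rule, $\Pr[x\notin Z\mid V,R=r]=P_{V-x}(r)/(2P_V(r))$ for $x\in V$. Hence
$$\mathbb E[G_C\mid V,R=r]=D_C(V,r).$$

For $x\in W$, symmetry gives $P_W=\mathbb E_VP_V$ and $P_{W-x}=\mathbb E_VP_{V\setminus\{x\}}$. Therefore
$$\big(P_W(r)-P_{W-x}(r)\big)_+\le\mathbb E_V\Big[\mathbf 1_{x\in V}\big(P_V(r)-P_{V-x}(r)\big)_+\Big].$$
Summing over $x\in W\cap C$ and dividing by $P_W(r)$ gives $D_C(W,r)\le\mathbb E[D_C(V,r)\mid R=r]$. This proves the inequality.

By order invariance, records with equal values are either both in $H$ or both outside it. So the stated predictor is a function of a record's value. Definition 1 quantifies over all pairs of a dataset and a learner, so the learner may depend on $V$. ∎

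*Proof of Lemma 2.* Fix $t$ and put $d_t=\frac\theta4(\alpha_t+6s)$. Generate round $t$ through $V$ and $Z$ as in Claim 2.

Conditioned on $W$, $R_{<t}$ and $V$, this is a coherence experiment. Except with probability $\beta_t$, the learner of Claim 2 has distance at most $\alpha_t$ in every group with $|V\cap C|\ge\gamma$.

Unconditionally, each of $Z$ and $V\setminus Z$ is a uniform $m$-subset of $X$. Let $z_C$ and $z'_C$ be their numbers of records in $C$. Except with probability $4|\mathcal C|e^{-s^2\theta\Gamma/6}$, both lie in $(1\pm s)\theta c_C/2$ for every $C\in\mathcal C^*$.

Suppose that neither exception occurs. Then $z_C+z_C'\ge\theta\Gamma/2\ge\gamma$. A $\pm1$ predictor has distance twice the difference between its two rates of predicting $1$. So (1) gives
$$G_C\le\frac{\alpha_t}4(z_C+z_C')+|z_C-z_C'|\le\frac{\theta c_C}{4}\big((1+s)\alpha_t+4s\big)\le d_tc_C .$$
In all cases $G_C\le c_C$. Apply Claim 2 given $(W,R_{<t})$, followed by Jensen's inequality. This yields
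$$\mathbb E_v\max_{C\in\mathcal C^*}\Big(\frac{D_C^t}{c_C}-d_t\Big)_+\le\mathbb E\max_{C\in\mathcal C^*}\Big(\frac{G_C}{c_C}-d_t\Big)_+\le\beta_t+4|\mathcal C|e^{-s^2\theta\Gamma/6}.$$
Sum over $t$ and use Claim 1. ∎

### 7.2 Releases with Bounded Exposure Are Coherent

**Lemma 3.** *Let $d,s\in(0,1]$, $\eta\ge0$, and let $k\le w-m$ be a positive integer. Suppose that (2) holds for all $w-k<v\le w$. In the experiment with $v=w$, the probability that a given learner has distance above $4d+12s$ in some group of $\mathcal C^*$ is at most*
$$\frac{8\eta}{s^2}+\frac4se^{-sk/4}+\frac{482\,|\mathcal C|}{s^4}e^{-s^2\Gamma/10}.$$

*Proof.* Fix the learner's coins, so that a report $r$ determines a predictor $h_r$.

**Tests.** A *test* for $r$ is a pair $i=(C,A)$. Here $C\in\mathcal C^*$, and $A$ is either $\{x\in X\cap C:h_r(x)\le y\}$ or its complement in $X\cap C$, for some value $y$ taken by $h_r$ on $X\cap C$. Each group has at most $2c_C$ tests. For a subset $W\subseteq X$, define
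$$u_i=\frac{|A\cap W|}{c_C},\qquad o_i=\frac{|A\setminus W|}{c_C},\qquad g_i=u_i-o_i .$$
We select a test softly, using the weights
$$\phi_i=(1+s/2)^{\,c_C(g_i-d-2s)/2},\qquad \pi_i=\frac{\phi_i}{1+\sum_{i'}\phi_{i'}} .$$

Deleting $x\in A\cap W$ divides $\phi_i$ by $1+s/2$ and increases no weight $\phi_{i'}$. Hence
$$\pi_i(W,r)\le(1+s/2)\,\pi_i(W-x,r)\qquad\text{for }x\in A\cap W.\tag{3}$$

Since $\ln(1+s/2)\ge2s/5$, a test with $g_i<d+s$ has $\pi_i\le e^{-s^2c_C/5}$. Using $ye^{-y}\le1$ with $y=s^2c_C/10$, the total weight of these tests is at most
$$\sum_{C\in\mathcal C^*}2c_Ce^{-s^2c_C/5}\le\tau:=\frac{20|\mathcal C|}{s^2}e^{-s^2\Gamma/10}.\tag{4}$$

Define
$$U_v=\mathbb E_v\sum_i\pi_iu_i,\qquad O_v=\mathbb E_v\sum_i\pi_io_i,\qquad \Pi_v=\mathbb E_v\sum_i\pi_i .$$
Note that $O_v\le\Pi_v\le1$.

**Deleting one record.** Let $w-k<v\le w$. By the definition of exposure,
$$P_W(r)\big(|A\cap W|-D_C(W,r)\big)\le\sum_{x\in A\cap W}P_{W-x}(r).$$
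Multiply by $\pi_i(W,r)/c_C$, sum over $r$ and $i$, and average over all $W$ of size $v$. By (2) and $\sum_i\pi_i\le1$, the left side becomes at least $U_v-d\Pi_v-\eta$.

On the right side, apply (3) and write $W'=W-x$. Each $W'$ of size $v-1$ arises from exactly $|A\setminus W'|$ choices of $x$. Thus
$$U_v-d\Pi_v-\eta\le(1+s/2)\frac{\binom{2w}{v-1}}{\binom{2w}{v}}\,O_{v-1}\le(1+s/2)\,O_{v-1},\tag{5}$$
where the last step uses $v\le w$.

**The recursion.** Every test has $g_i-d-s\ge-3$. By (4),
$$U_v-O_v-d\Pi_v\ge s\Pi_v-3\tau.\tag{6}$$
Let $Y_v=O_v+s\Pi_v$, so that $(1+s)O_v\le Y_v\le2$. Combining (5) and (6) gives
$$Y_v\le\frac{1+s/2}{1+s}\,Y_{v-1}+\eta+3\tau\le\Big(1-\frac s4\Big)Y_{v-1}+\eta+3\tau .$$
After $k$ steps,
$$Y_w\le2e^{-sk/4}+\frac4s(\eta+3\tau).$$

If some test has $g_i\ge d+2s$, then $\phi_i\ge1$ and so $\sum_{i'}\pi_{i'}\ge1/2$. At $v=w$, this event has probability at most
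$$2\Pi_w\le\frac{2Y_w}{s}\le\frac4se^{-sk/4}+\frac{8(\eta+3\tau)}{s^2}.$$

**From tests to Wasserstein distance.** Except with probability $2|\mathcal C|e^{-s^2\Gamma/6}$, the two parts of every $C\in\mathcal C^*$ differ in size by at most $sc_C$. Suppose that this holds and that every $g_i<d+2s$. We may assume $s<1$, since otherwise the claim is trivial, so both parts are nonempty.

By (1), the fraction of $W\cap C$ lying in a test set exceeds the corresponding fraction of $(X\setminus W)\cap C$ by at most $2g_i+2s\le2d+6s$. The tests include the sublevel sets and their complements. The two distribution functions therefore differ by at most $2d+6s$ everywhere, and the distance is at most $4d+12s$. Adding the two failure probabilities proves the lemma. ∎

*Proof of Theorem 6.* Set $s=\sigma/12$ and $k=w-2m$, and take $d$ and $\eta$ from Lemma 2. Then
$$4d+12s\le\theta\sum_t(\alpha_t+\sigma)+\sigma.$$
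If $d>1$, the conclusion is trivial because distances are at most $2$. Otherwise Lemma 3 bounds the failure probability by
$$\frac{1152}{\sigma^2}\sum_t\beta_t+\frac{32\,T|\mathcal C|}{s^2}e^{-s^2\theta\Gamma/6}+\frac4se^{-sk/4}+\frac{482\,|\mathcal C|}{s^4}e^{-s^2\Gamma/10}.$$
For a large enough absolute constant $K$, the hypotheses on $w$ and $\Gamma$ make each of the last three terms at most $\beta'/3$. ∎

### 7.3 Using the Theorem to Plan Releases

Suppose that the agency wants $T$ adaptive releases, each $\alpha$-coherent on $m$ records, and an overall parameter $\alpha^*$. Ignoring sampling error, Theorem 6 says that
$$w\approx m\cdot\max\{2,\ T\alpha/\alpha^*\}$$
records suffice. Splitting the data would use $Tm$.

Neither term can be removed. Theorem 4 shows that the factor $2$ is necessary even for $T=2$.

For the second term, use the curator of Lemma 1 with $q=\lfloor\alpha m/2\rfloor$, where $\alpha\le1$. Its coherence parameter is $\alpha+o(1)$. The composition publishes each record of $W$ with probability $1-(1-q/w)^T$. On a dataset of distinct records, predicting $1$ on the published records and $-1$ elsewhere gives expected distance
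$$2\big(1-(1-q/w)^T\big)\ge\theta T\alpha\Big(1-\frac{\theta T\alpha}4\Big)-o(1).$$
So the coefficient $\theta$ in Theorem 6 is optimal, and no general bound can grow like $\sqrt T$.

With inverse-polynomial failure probabilities, Theorems 4 and 6 locate the adaptive threshold to within about $\sqrt{m\log m}$ records of $w=2m$. We do not settle adaptive composition inside that window, and we do not claim that the factor $\sigma^{-2}$ in the failure probability is optimal.

## 8 Subsampled Coherent Algorithms Have Bounded Max-Information

Recall that $I^\delta_\infty(W;R)\le\zeta$ holds whenever $\Pr[R\mid W]\le e^\zeta\Pr[R]$ with probability at least $1-\delta$ [DFHPRR15, Lemma 18]. Bun et al. show that max-information $\zeta$ on $w$ records yields coherence of order $\sqrt{\zeta/w}$, up to sampling error. The next theorem is a converse.

**Theorem 7.** *Let $\mathcal A$ enforce $(\alpha,\beta)$-coherence on $m$ records. Let $w\ge m$ and $w_0=\max(w,2m)$, and let $X$ be any dataset of size $N\ge w_0$. Let $W$ be a uniform $w$-subset of $X$, and let $R\sim P_W$ be one release. For every $\beta'\in(0,1)$, except with probability $\beta'+2\beta/\alpha$,*
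$$\ln\frac{P_W(R)}{P_X(R)}\le\zeta:=2\alpha m\ln\frac N{w_0}+(2m-w)_+\ln4+\ln\frac1{\beta'} .$$
*Since $P_X$ is the marginal law of $R$, it follows that $I_\infty^{\beta'+2\beta/\alpha}(W;R)\le\zeta$.*

*Proof.* Obtain $W$ by deleting uniform records one at a time, giving $X=W_N\supset W_{N-1}\supset\dots\supset W_w=W$.

For $j>w_0$, condition on $W_N,\dots,W_j$ and $R$. Put $D_j=D_{\mathcal X}(W_j,R)$ and $\lambda_x=P_{W_j-x}(R)/P_{W_j}(R)$. The numbers $\lambda_x$ average to $1$ over $x\in W_j$, and $0\le\lambda_x\le j/(j-m)\le2$. By Bayes' rule, the next deleted record is $x$ with probability $\lambda_x/j$. So the conditional expectation of $P_{W_{j-1}}(R)/P_{W_j}(R)$ is
$$\frac1j\sum_x\lambda_x^2=1+\frac1j\sum_x(\lambda_x-1)^2\le1+\frac1j\sum_x|\lambda_x-1|=1+\frac{2D_j}j .$$
It follows that
$$\frac{P_{W_{w_0}}(R)}{P_X(R)}\exp\Big(-\sum_{j>w_0}\frac{2D_j}{j}\Big)$$
has expectation at most $1$. It exceeds $1/\beta'$ with probability at most $\beta'$.

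Now apply Claim 2 to $W_j$ with $C=\mathcal X$. We always have $G_{\mathcal X}\le m$, and coherence gives $G_{\mathcal X}\le\alpha m/2$ except with probability $\beta$. By Jensen's inequality, $\mathbb E(D_j-\alpha m/2)_+\le\beta m$.

Let $\Lambda=\sum_{j>w_0}1/j\le\ln(N/w_0)$. Markov's inequality, applied to $\sum_{j>w_0}(D_j-\alpha m/2)_+/j$, shows that $\sum_{j>w_0}2D_j/j\le2\alpha m\Lambda$ except with probability $2\beta/\alpha$. This proves the theorem when $w\ge2m$.

If $w<2m$, every $m$-subset of $W$ is also a subset of $W_{2m}$. Hence
$$\frac{P_W(R)}{P_{W_{2m}}(R)}\le\frac{\binom{2m}m}{\binom wm}=\prod_{j=w+1}^{2m}\frac j{j-m}\le4^{2m-w}.$$
The last step holds because these are the smallest $2m-w$ of the $m$ factors whose product is $\binom{2m}m\le4^m$. ∎

**Corollary 1.** *Fix $\alpha\in(0,1]$ and a rational $\theta\in(0,1]$, and let $\kappa=\theta\alpha+(2\theta-1)_+$. Consider non-adaptive compositions at rate $\theta$ of $T$ curators that enforce $(\alpha,1/m)$-coherence, as $m\to\infty$.*

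1. *For every fixed $T$, every such composition enforces $(5\sqrt{T\kappa},\,o(1))$-coherence.*
2. *For some $T=O(1/\kappa)$, with an absolute implied constant, some such composition allows distance $1.9$ with probability at least $0.9$.*

*Proof.* For Part 1, apply Theorem 7 to each release with $N=2w$ and $\beta'=1/m$. Then $\zeta\le\kappa w\ln4+\ln m$. Let $Q$ be the product of the marginal laws of the $T$ reports. With probability $1-o(1)$ we have $P_W(R)\le e^{T\zeta}Q(R)$.

If $R$ were drawn from $Q$ independently of $W$, Lemma 1 would bound the distance by $\alpha_0(w,e^{-T\zeta}/m)$ except with probability $e^{-T\zeta}/m$. By a change of measure, the same bound holds in the real experiment with probability $1-o(1)$. It is at most $4\sqrt{T\kappa\ln4}+o(1)$, which is below $5\sqrt{T\kappa}$ for large $m$.

For Part 2, use Theorem 5 if $2\theta-1\ge\kappa/2$. Otherwise $\theta\alpha\ge\kappa/2$, and we use Lemma 1 with $q=\lfloor\alpha m/4\rfloor$ on a dataset of distinct records. For large $m$, the expected fraction of $W$ left unpublished is at most $e^{-T\theta\alpha/5}$. This is at most $1/200$ for some $T=O(1/\kappa)$. By Markov's inequality, at least $95\%$ of $W$ is then published with probability at least $0.9$. ∎

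## 9 Coherence Through a Partial Lens Does Not Compose Additively

Bun et al. also allow a *lens*, which restricts the features visible to the predictor. Claim 2 needs the full lens. The following example shows that Theorem 6 needs it too, at every sampling rate.

**Theorem 8.** *Fix a rational $\theta\in(0,1]$. For infinitely many $m$ there are a lens and a curator that enforces $(\alpha_0(m,\beta),2\beta)$-coherence through that lens for every $\beta$, such that $O(\log^2m)$ non-adaptive copies at rate $\theta$ allow distance $\Omega(1/\log m)$ through the same lens, with probability $1-o(1)$.*

An additive composition theorem would give distance $\tilde O(m^{-1/2})$.

*Proof.* Let $\mathcal X=[M]\times[b]$ and $n=Mb=2w$. Choose $b$ odd with $6\ln n/\theta\le b=O(\log n)$, and choose $M$ so that $w$ and $m=\theta w$ are integers. The lens shows only the first coordinate, which we call the *cell*. If its input meets every cell, the curator publishes one uniform input record from each cell. Otherwise it outputs $\bot$.

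Fix $V$ of size $2m$. The distance of a predictor that uses the lens depends on the split only through the cell counts of $Z$. Given counts that are all positive, the published records are independent and uniform in the cells of $V$. This law does not depend on the counts. So the report equals either $\bot$ or a random variable independent of the counts. Lemma 1 with $q=0$ bounds the failure probability in each case by $\beta$.

Now take $X=\mathcal X$ and $T=\lceil2b\ln n\rceil$. Each $Z_t$ is a uniform $m$-subset of $X$, so it misses some cell with probability at most $M(1-\theta/2)^b\le n^{-2}$.

Condition on $W$ and on no release being $\bot$. Each record of $W$ is published in each round with probability at least $1/b$, independently across rounds. All of $W$ is therefore published except with probability $we^{-T/b}\le1/n$.

The learner predicts $1$ on cells in which $W$ has the majority and $-1$ on the others. Since $b$ is odd, its mean predictions on the two halves differ by at least $M/w=2/b$. The Wasserstein distance is at least this difference. ∎
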